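# How Much Noise a Kernel Interpolator Expresses: A Spectral Characterization of Benign Overfitting Without Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-norm kernel interpolation reproduces every noisy training label. For features with independent coordinates, Bartlett, Long, Lugosi and Tsigler showed that the eigenvalues $\lambda_j$ decide whether this is harmless. They left open whether independence can be removed, and it excludes the usual kernels in fixed dimension. We settle the question for every fixed invariant kernel, including periodic translation-invariant kernels and dot-product kernels on spheres. Interpolation is consistent if and only if $k\lambda_k/\sum_{j>k}\lambda_j\to0$.

In Nikolaou's terms, we study how much of the stored noise is *expressed* in predictions at fresh inputs. We first prove that the Gaussian-feature prediction for this quantity, capped at one, is a lower bound up to a constant. This holds at every sample size, under arbitrary dependence, whenever the eigenfunctions have bounded fourth moments or the kernel is invariant. We then prove that the prediction is asymptotically exact for every benign invariant kernel. For example, eigenvalues $\lambda_j\sim j^{-1}(\log j)^{-\beta}$ give excess risk $(1+o(1))\sigma^2(\beta-1)/\log n$.

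## 1 Introduction

A kernel interpolator fits its training labels exactly, noise included. It overfits *benignly* if its excess risk still tends to zero. Bartlett et al. (2020) characterized this behaviour for features that are a linear image of independent sub-Gaussian variables. They posed the removal of independence as an open problem, since it rules out continuous kernels on finite-dimensional spaces. Mallinar et al. (2022) gave a spectral classification of kernels, but derived it from a non-rigorous formula that treats the eigenfunctions as independent Gaussians.

This leaves two questions.

- **(Q1)** Which fixed kernels overfit benignly?
- **(Q2)** How much of the Gaussian formula is true for actual eigenfunctions?

**Why dependence is the obstacle.** On the circle, all Fourier features are functions of a single random number. Their quadratic forms do not concentrate, and two nearby inputs can make the Gram matrix almost singular. Existing proofs of inconsistency therefore rely on Sobolev structure or on gridded inputs (Section 6).

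**Our approach in one paragraph.** Nikolaou (2026) distinguishes the label noise that an interpolator *stores* from the part that it *expresses* at a fresh input. Storage is the same for all interpolators, and consistency requires expression to vanish. For kernels, we write expression in terms of the covariance left unexplained by the training inputs. An eigenfunction that is learned carries noise into the predictions. One that is not learned remains in the unexplained covariance, through which noise also reaches the predictions. This gives the lower bound. For the upper bound we use copies fitted on disjoint parts of the sample. The independence of the copies replaces the missing independence of the features.

**A running example.** Table 1 shows what our results say about three kinds of kernel on the circle, defined in Example 1.

| Kernel | Eigenvalues | Excess risk |
|---|---|---|
| A | $\lambda_j\sim c\,j^{-1}(\log j)^{-\beta}$, $\beta>1$ | $(1+o(1))\sigma^2(\beta-1)/\log n$ |
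| B | as A with $\beta=2$, plus sparse plateaus | does not tend to $0$ |
| C | power-law or Gaussian decay | at least $c\sigma^2$ for all $n\ge2$ |

*Table 1: The running example, with noise variance $\sigma^2$.*

**Contributions.**

1. **A lower bound without independence** (Section 3). It holds at every sample size, and its constant does not depend on the dimension or the spectrum.
2. **The exact risk in the benign regime** (Section 4). The Gaussian formula is correct to first order, including its constant.
3. **A necessary and sufficient condition** (Section 5). For invariant kernels, one spectral condition decides consistency in both regression and classification.

**Roadmap.** Section 2 sets up notation and Sections 3–5 state the results. Section 6 covers earlier work and Section 7 the limitations. All proofs are in the appendices.

## 2 Setting, notation and a running example

**Data and kernel.** The inputs $X_0,X_1,\dots$ are i.i.d. with law $\mu$, and $X_0$ is the test input. The labels are $Y_i=f^*(X_i)+\xi_i$, with i.i.d. pairs $(X_i,\xi_i)$. The noise has conditional mean zero and, unless stated otherwise, conditional variance $\sigma^2>0$.

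The kernel is $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$, where $\varphi$ takes values in a separable Hilbert space and $\mathbb E\|\varphi(X_0)\|^2<\infty$. Its RKHS consists of the functions $\langle u,\varphi(\cdot)\rangle$. Linear regression is the case $\varphi(x)=x$. We assume that the Gram matrix of $X_0,\dots,X_n$ is almost surely invertible.

**Spectrum.** Let $\nu$ be a reference probability measure, equal to $\mu$ unless stated otherwise. We assume that $\Sigma=\int\varphi\otimes\varphi\,d\nu$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $\psi_j$. After discarding a null set of inputs, we may take the $\psi_j$ to span the space. The eigenfunctions $e_j=\lambda_j^{-1/2}\langle\psi_j,\varphi\rangle$ are orthonormal in $L^2(\nu)$. For $s>0$ put
$$l_j(s)=\frac{\lambda_j}{\lambda_j+s},\qquad N(s)=\sum_jl_j(s),\qquad \epsilon(s)=\frac{\sum_jl_j(s)^2}{N(s)},\qquad T(k)=\sum_{j>k}\lambda_j.$$
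Define $\kappa_n$ by $N(\kappa_n)=n$, and let
$$\theta_n=\epsilon(\kappa_n)=\frac1n\sum_j\Big(\frac{\lambda_j}{\lambda_j+\kappa_n}\Big)^2\in(0,1).$$
The Gaussian formula predicts that label noise adds $\sigma^2\theta_n/(1-\theta_n)$ to the risk (Canatar et al., 2021; Simon et al., 2023).

**The interpolator and what it expresses.** Let $\Pi_n$ be the orthogonal projection onto the span of $\varphi(X_1),\dots,\varphi(X_n)$. Define weights $w_n(x)\in\mathbb R^n$ by $\Pi_n\varphi(x)=\sum_iw_{n,i}(x)\varphi(X_i)$. The minimum-norm interpolator is $\hat f_n(x)=\sum_iw_{n,i}(x)Y_i$. We write $J_nf=\sum_if(X_i)w_{n,i}$ for its noiseless version.

For Gaussian noise and an independent standard Gaussian $Z$, the *expressed information* about the labels is (Nikolaou, 2026, Section 5.5)
$$V_n=I\big(\hat f_n(X_0)+\sigma Z;\,Y_1,\dots,Y_n\mid X_0,\dots,X_n\big)=\tfrac12\,\mathbb E\log\big(1+\|w_n(X_0)\|^2\big).$$
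We bound it through
$$v_n=\mathbb E\min\{1,\|w_n(X_0)\|^2\},\qquad W_n=\mathbb E\|w_n(X_0)\|^2,\qquad v_n/3\le V_n\le W_n/2.$$
The excess risk is
$$\mathcal E_n=\mathbb E\big(\hat f_n(X_0)-f^*(X_0)\big)^2=\mathbb E\big(J_nf^*(X_0)-f^*(X_0)\big)^2+\sigma^2W_n.\tag{1}$$

**Unexplained covariance.** Let $C_n(x,x')=\langle\varphi(x),(I-\Pi_n)\varphi(x')\rangle$ and $P_n(x)=C_n(x,x)$. We also write $C_n$ for the associated integral operator. It is positive semidefinite, and it decreases when points are added. Throughout, we abbreviate
$$C=C_{n-1}(X_0,X_n),\qquad P=P_{n-1}(X_n),\qquad P'=P_{n-1}(X_0).$$

**Lemma 1 (Expression of one stored label).** *With $b=C/P$,*
$$w_n(X_0)=\big(w_{n-1}(X_0)-b\,w_{n-1}(X_n),\ b\big),\qquad P_n(X_0)=P'-C^2/P.$$
*Moreover, $W_n=n\,\mathbb E[C^2/P^2]$ and $v_{n-1}\le16v_n$.*

**Lemma 2 (The spectral condition).** *The statements "$\theta_n\to0$" and "$\epsilon(s)\to0$ as $s\to0$" are both equivalent to*
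$$k\lambda_k/T(k)\to0.\tag{SV}$$

Condition (SV) says that the tail sum varies slowly: doubling $k$ removes a vanishing fraction of it.

**Example 1 (Running example).** Let $\mu$ be uniform on $\mathbb R/\mathbb Z$, and let
$$K(x,x')=a_0+2\sum_{m\ge1}a_m\cos2\pi m(x-x').$$
The eigenvalues are $a_0,a_1,a_1,a_2,a_2,\dots$.

- Kernel A has $a_m=(m+2)^{-1}\log^{-\beta}(m+2)$ with $\beta>1$.
- Kernel B takes $\beta=2$ and adds $\sum_{i\ge1}2^{-i}m_i^{-1}\mathbf 1\{m\le m_i\}$ to $a_m$, where $m_i=2^{2^i}$.
- Kernel C has $a_m=(m+1)^{-\alpha}$ with $\alpha>1$, or $a_m=e^{-m^2}$.

## 3 What the spectrum forces an interpolator to express

For an eigenvalue $\lambda$, let $q_\lambda$ be the average of $e_j^2$ over the indices with $\lambda_j=\lambda$. It is a probability density with respect to $\nu$.

**Assumption 1 (Delocalized eigenspaces).** For some $B\ge1$, we have $B^{-1}\le d\mu/d\nu\le B$, and $\int(q_\lambda-B)_+\,d\nu\le\frac14$ for every eigenvalue $\lambda$.

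Since $(q-B)_+\le q^2/(4B)$, the second part holds whenever $\int e_j^4\,d\nu\le B$ for all $j$. It places no restriction on the dependence between eigenspaces.

**Theorem 3 (Lower bound on expression).** *Under Assumption 1, for every $n\ge2$,*
$$v_n\ \ge\ 10^{-6}B^{-8}\,\theta_n.$$
*In particular, $\mathcal E_n\ge10^{-6}B^{-8}\sigma^2\theta_n$ for every target $f^*$.*

In words, dependence between the features can reduce expression below $\theta_n$ by at most a constant factor. The kernel and the dimension may change with $n$. Because $v_n$ is truncated, the bound cannot be explained by rare samples with enormous weights.

**Remark 1.** Some delocalization is necessary. With probability $1-\pi$, let $\varphi(X)$ be standard Gaussian in $\mathbb R^p$. Otherwise let it be Gaussian in an orthogonal subspace, with variances $L2^{-j}$. Then $v_n\le n/(p-n-1)+(n+1)\pi$, which can be arbitrarily small. Yet $\theta_n$ exceeds an absolute constant once $L$ is large.

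## 4 The exact risk when expression vanishes

Here $\nu=\mu$ and the kernel is fixed. Let
$$D(s,x)=s\big\langle\varphi(x),(\Sigma+s)^{-1}\varphi(x)\big\rangle=s\sum_jl_j(s)e_j(x)^2,\qquad D(s)=\int D(s,x)\,d\mu(x)=sN(s).$$
Thus $D(s,x)/s$ is the ridge leverage score of $x$.

**Assumption 2 (Asymptotically even leverage).** $\sup_x|D(s,x)/D(s)-1|\to0$ as $s\to0$.

**Theorem 4 (Exact risk).** *Under (SV) and Assumption 2, $W_n=(1+o(1))\theta_n$. If $f^*$ lies in the RKHS, the first term of (1) is $o(\theta_n)$, and therefore*
$$\mathcal E_n=(1+o(1))\,\sigma^2\theta_n\to0.$$

The mechanism is that the unexplained variance $P$ concentrates at $n\kappa_n$, which acts as an implicit ridge. The Gram matrix may still be badly conditioned. Slow variation makes its small eigenvalues rare enough to be negligible, even in expectation.

## 5 Benign overfitting as slow variation

Call a continuous kernel on a compact metric space *invariant* if a compact group acts continuously and transitively on the space, with $K(gx,gx')=K(x,x')$. Let $\nu$ be the invariant probability measure. Examples are translation-invariant kernels on tori and dot-product kernels on spheres, including the neural tangent kernels of fully connected networks.

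**Theorem 5 (Characterization).** *Let $K$ be a fixed, strictly positive definite, invariant kernel. Let $d\mu/d\nu$ be bounded above and away from zero. The following are equivalent.*

- *(a) Condition (SV) holds. It is the same condition for $\mu$ and for $\nu$.*
- *(b) Expression vanishes: $V_n\to0$.*
- *(c) $\mathcal E_n\to0$ for every $f^*$ in the RKHS and every noise law with bounded conditional variance.*
- *(d) For some $f^*$ and independent $N(0,\sigma^2)$ noise, $\hat f_n(X_0)-f^*(X_0)\to0$ in probability.*
- *(e) For labels in $\{-1,1\}$, the classifier $\operatorname{sign}\hat f_n$ is Bayes consistent whenever $\mathbb E[Y\mid X=\cdot\,]$ lies in the RKHS.*

*When they hold, Theorem 4 applies, with the eigenvalues computed under $\mu$.*

So a fixed invariant kernel is consistent on all of these regression problems, or on no problem with Gaussian noise. Its eigenvalues alone tell us which.

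**Corollary 6 (Hölder kernels are never benign).** *On a sphere or torus, statements (a)–(e) fail for every Hölder continuous kernel covered by Theorem 5.*

**Example 2 (Running example, continued).** Kernel A satisfies (SV), with $\theta_n\sim(\beta-1)/\log n$. Kernel C has $\inf_n\theta_n>0$. Kernel B violates (SV), although its eigenvalues decay more slowly than $j^{-\alpha}$ for every $\alpha>1$. Mallinar et al. (2022) suggested that such slow decay gives benign overfitting, and left a proof open. Theorem 5 shows that (SV) is the correct form of that condition.

## 6 Connections to existing work

**Benign overfitting in linear regression.** In terms of the effective rank $r_k=T(k)/\lambda_{k+1}$ of Bartlett et al. (2020), condition (SV) reads $r_k/k\to\infty$. Their variance lower bound uses independent coordinates, as does that of Tsigler and Bartlett (2023). Theorem 3 is its counterpart under arbitrary dependence. Holzmüller (2021) proved the distribution-free lower bound $\sigma^2n/(p+1-n)$ for $p\ge n$ features, which vanishes for $p=\infty$. Our use of exchangeability between training and test inputs follows that work.

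**Inconsistency in fixed dimension.** Rakhlin and Zhai (2019), Buchholz (2022), Haas et al. (2023) and Karhadkar et al. (2026) treat Laplace kernels and Sobolev norms. Beaglehole et al. (2023) treat periodic kernels on a grid. From power-law eigenvalues and an embedding condition, Li et al. (2024) obtain a lower bound $n^{-\delta}$ for every $\delta>0$. Yang (2025) obtains inconsistency in norms stronger than $L^2$. For invariant kernels with power-law spectra, Theorem 3 replaces $n^{-\delta}$ by a constant in expected risk. It also applies to every other spectrum.

**Upper bounds and exact formulas.** Tsigler and Bartlett (2023) and Barzilai and Shamir (2024) bound the risk through the extreme eigenvalues of a tail Gram matrix. The latter use evenness conditions related to Assumption 2. Such bounds already give consistency for the particular spectra $j^{-1}\log^{-\beta}j$; we add the full criterion and the leading constant. Haas et al. (2023) obtain consistency with kernels that change with $n$. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove versions of the Gaussian formula under concentration assumptions on the features. Theorem 4 makes no such assumption.

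**Borrowed tools.** The storage–expression terminology and the definition of expressed information come from Nikolaou (2026), where disjoint copies also appear and serve to estimate expression. The diagonal entries of $\Pi_n$ are the learnabilities of Simon et al. (2023), and (9) below is a rigorous form of their leave-one-out relation. The Jensen argument behind (3) is standard for Gaussian process learning curves (Opper and Vivarelli, 1999). Lemma C.2 uses multilevel Monte Carlo in the manner of Krieg (2019).

## 7 Discussion and conclusion

**Summary.** The Gaussian formula has two properties that survive without independence. Its parameter $\theta_n$ always bounds expression from below, provided the eigenspaces are delocalized. For a fixed invariant kernel, it is also exact whenever it tends to zero.

**Limitations.** Theorem 4 concerns a fixed kernel, and its risk statement concerns targets in the RKHS. When (SV) fails we give only a lower bound, so we do not separate tempered from catastrophic overfitting. On domains with boundary, Assumptions 1 and 2 must be checked for the kernel at hand. We have not optimized the constant in Theorem 3.

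**Conclusion.** A fixed invariant kernel keeps stored noise out of its predictions exactly when its spectral tail varies slowly.

---

# Appendices

## A Proofs for Section 2

**Proof of Lemma 1.** Let
$$r=(I-\Pi_{n-1})\varphi(X_n)=\varphi(X_n)-\sum_{i<n}w_{n-1,i}(X_n)\varphi(X_i).$$
Then $\|r\|^2=P$, $\langle r,\varphi(X_0)\rangle=C$ and $\Pi_n=\Pi_{n-1}+r\otimes r/P$. This gives both displayed identities. The coordinates of $w_n(X_0)$ are exchangeable, so $W_n=n\mathbb Eb^2$.

Put $a=w_n(X_0)$, and let $a'$ be the same vector with $X_0$ and $X_n$ interchanged. Suppose $\|a\|,\|a'\|\le\frac12$. The first identity gives
$$\|w_{n-1}(X_0)\|\le\|a\|+\tfrac12\|w_{n-1}(X_n)\|,\qquad \|w_{n-1}(X_n)\|\le\|a'\|+\tfrac12\|w_{n-1}(X_0)\|.$$
Adding these, $\|w_{n-1}(X_0)\|\le2(\|a\|+\|a'\|)$. Hence
$$\min\{1,\|w_{n-1}(X_0)\|^2\}\le8\min\{1,\|a\|^2\}+8\min\{1,\|a'\|^2\}.$$
This inequality is trivial if $\|a\|$ or $\|a'\|$ exceeds $\frac12$. Taking expectations gives $v_{n-1}\le16v_n$. ∎

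**Proof of Lemma 2.** Both $N(s)$ and $\sum_jl_j(s)^2$ decrease in $s$. So $\epsilon(s)\le2\theta_{n+1}$ on $[\kappa_{n+1},\kappa_n]$. As $\kappa_n\to0$, the first two statements are equivalent.

If $\lambda_k\ge s$, then $l_j(s)\ge\frac12$ for $j\le k$, and therefore
$$\epsilon(s)\ge\frac{k}{4\,(k+T(k)/s)}.\tag{2}$$
Taking $s=\lambda_k$ shows that $\epsilon\to0$ implies (SV).

Conversely, fix $\delta\in(0,1)$ and let $k=\#\{j:\lambda_j>\delta s\}$, which tends to infinity as $s\to0$. Then $\sum_jl_j^2\le k+\delta N(s)$ and $N(s)\ge T(k)/(2s)$. So $\epsilon(s)\le\delta+2k\lambda_k/(\delta T(k))$. Under (SV), $\limsup_{s\to0}\epsilon(s)\le\delta$. ∎

## B Proof of Theorem 3

Inner products of functions are taken in $L^2(\nu)$. We may assume $v_n\le1/(128B^2)$, since otherwise the claim holds. Lemma 1 then gives $v_{n-1}\le1/(8B^2)$.

Put $\delta=1/(16B^2)$ and choose $s$ with $N(s)=\delta n$. Write $l_j=l_j(s)$, $Q=\sum_jl_j^2$ and $\gamma=nBs$. Define the random set
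$$\Omega=\{x:P_{n-1}(x)\le\gamma,\ \|w_{n-1}(x)\|\le1\},$$
which depends only on $X_1,\dots,X_{n-1}$.

**Step 1: $\Omega$ carries at least half of the relevant mass.** Let $G$ be the Gram matrix of $X_0,\dots,X_{n-1}$, and let $\hat\Sigma=\frac1n\sum_{i=0}^{n-1}\varphi(X_i)\otimes\varphi(X_i)$. Since $(G^{-1})_{00}=1/P'$, Jensen's inequality for the spectral measure gives
$$\big[G(G+\gamma)^{-1}\big]_{00}=\big[(I+\gamma G^{-1})^{-1}\big]_{00}\ge\frac{P'}{P'+\gamma}.$$
The function $z/(z+Bs)$ is concave and increasing, and $\mathbb E\langle\psi_j,\hat\Sigma\psi_j\rangle\le B\lambda_j$. Exchangeability and Jensen's inequality now give
$$n\,\mathbb E\frac{P'}{P'+\gamma}\le\mathbb E\operatorname{tr}\hat\Sigma(\hat\Sigma+Bs)^{-1}\le\sum_j\frac{B\lambda_j}{B\lambda_j+Bs}=\delta n.\tag{3}$$
Thus $\Pr(X_0\notin\Omega)\le2\delta+v_{n-1}\le1/(4B^2)$.

The density $q=Q^{-1}\sum_jl_j^2e_j^2$ is a convex combination of the $q_\lambda$, so $\int(q-B)_+d\nu\le\frac14$. Hence
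$$\mathbb E\int_{\Omega^c}q\,d\nu\le\tfrac14+B\,\mathbb E\nu(\Omega^c)\le\tfrac14+B^2\Pr(X_0\notin\Omega)\le\tfrac12.$$
With $m_j=\mathbb E\int_\Omega e_j^2\,d\nu$, this says $\sum_jl_j^2m_j\ge Q/2$. By Cauchy–Schwarz,
$$\sum_jl_j^2m_j^2\ge Q/4.\tag{4}$$

**Step 2: each eigenfunction is learned or unexplained.** Put
$$\alpha_j=\mathbb E\sum_{i<n}\langle\mathbf 1_\Omega w_{n-1,i},e_j\rangle^2,\qquad c_j=\mathbb E\langle\mathbf 1_\Omega e_j,C_{n-1}\mathbf 1_\Omega e_j\rangle.$$
For the learned part, Cauchy–Schwarz gives
$$\mathbb E\int_\Omega e_j\,J_{n-1}e_j\,d\nu=\mathbb E\sum_{i<n}e_j(X_i)\langle\mathbf 1_\Omega w_{n-1,i},e_j\rangle\le\sqrt{nB\alpha_j}.$$
For the remainder,
$$\int_\Omega e_j(e_j-J_{n-1}e_j)\,d\nu=\lambda_j^{-1/2}\Big\langle\psi_j,(I-\Pi_{n-1})\int_\Omega e_j\varphi\,d\nu\Big\rangle\le\lambda_j^{-1/2}\langle\mathbf 1_\Omega e_j,C_{n-1}\mathbf 1_\Omega e_j\rangle^{1/2}.$$
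Adding, $m_j\le\sqrt{nB\alpha_j}+\sqrt{c_j/\lambda_j}$. Since $l_j\le1$ and $l_j/\lambda_j\le1/s$, inequality (4) yields
$$\frac Q4\le2nB\sum_j\alpha_j+\frac2s\sqrt Q\,\Big(\sum_jc_j^2\Big)^{1/2}.\tag{5}$$

**Step 3: both parts are expressed.** By Bessel's inequality,
$$\sum_j\alpha_j\le\mathbb E\int_\Omega\|w_{n-1}\|^2d\nu\le Bv_{n-1}\le16Bv_n.$$
Bessel's inequality in $L^2(\nu\otimes\nu)$ gives $\sum_jc_j^2\le B^2\,\mathbb E[C^2;\,X_0,X_n\in\Omega]$.

On the event $X_0,X_n\in\Omega$ we have $|C|\le\sqrt{PP'}\le\gamma$ and $|C|=|b|P\le|b|\gamma$. Lemma 1 also gives $\|w_n(X_0)\|^2\le(1+|b|)^2+b^2\le5\max\{1,b^2\}$. Therefore
$$C^2\le\gamma^2\min\{1,b^2\}\le\frac{5\gamma^2b^2}{\max\{1,\|w_n(X_0)\|^2\}}.$$
By exchangeability the last expression has mean $5\gamma^2v_n/n$. So $\sum_jc_j^2\le5B^4s^2nv_n$.

With $z=\sqrt{nv_n/Q}$, inequality (5) becomes $\frac14\le32B^2z^2+2\sqrt5B^2z$. This forces $z\ge1/(25B^2)$, that is,
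$$v_n\ge\frac{Q}{625B^4n}.\tag{6}$$

**Step 4: comparison with $\theta_n$.** We show that $Q/n\ge\delta^2\theta_n/4$. Put $L=2/\delta$. If $\epsilon(s)>1/L$, then $Q/n=\delta\epsilon(s)>\delta^2/2$, which suffices. Otherwise Cauchy–Schwarz gives
$$N(s/L)=\sum_j\frac{Ll_j}{1+(L-1)l_j}\ge\frac{LN(s)}{1+L\epsilon(s)}\ge n.$$
Hence $\kappa_n\ge s/L$, and $n\theta_n\le\sum_jl_j(s/L)^2\le L^2Q$, as required.

Inserting this in (6) gives $v_n\ge\theta_n/(640000B^8)$. The risk bound follows from (1) and $W_n\ge v_n$. ∎

## C Proof of Theorem 4

Write $t=t_n=n\kappa_n=D(\kappa_n)$ and $\theta=\theta_n$. The function $D$ is increasing and concave, with $D(0+)=0$, $D'(s)=\sum_jl_j(s)^2$ and $sD'(s)/D(s)=\epsilon(s)$. By Lemma 2, $\epsilon(s)\to0$. So $D(as)/D(s)\to1$ as $s\to0$, for each fixed $a>0$.

Put $D_2(s)=s^2D'(s)=\sum_j(sl_j(s))^2$. This function is increasing, and $D_2(\kappa_n)=t^2\theta/n$. Assumption 2 makes $K$ bounded, because $K(x,x)\le(1+\lambda_1/s)D(s,x)$.

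### C.1 Slow variation

**Lemma C.1.**

*(a) Uniformly for $m/n$ in a compact subset of $(0,\infty)$, we have $\kappa_m/\kappa_n=(1+o(1))n/m$, $t_m/t_n\to1$ and $\theta_m=O(\theta_n)$.*

*(b) Fix $\zeta\in(0,1)$ and define $s'$ by $D(s')=\zeta D(s)$. Then $D_2(s')/D_2(s)\to0$ as $s\to0$.*

*Proof.* (a) We have $d\log N/d\log s=\epsilon(s)-1\to-1$, which gives the first two claims. The third follows because $D'$ decreases and $s^2D'$ increases.

(b) Define $u\in(s',s)$ by $D(u)=\sqrt\zeta D(s)$. Since $\epsilon\to0$, we have $s'/u\to0$. Now $D_2(s')\le s'D(s)$, while
$$(1-\sqrt\zeta)D(s)=\int_u^sD_2(r)r^{-2}\,dr\le D_2(s)/u.$$
The ratio is therefore at most $s'/(u(1-\sqrt\zeta))$. ∎

### C.2 Disjoint parts of the sample

**Lemma C.2 (One part acts as a ridge for the other).** *For each fixed $\eta\in(0,1)$,*
$$\sup_x\mathbb EP_n(x)\le(1+o(1))t,\qquad \sup_x\Pr\big(P_n(x)>t/\eta\big)\to0,\qquad \|\mathbb EC_n\|_{\rm HS}^2=O(t^2\theta/n).$$

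*Proof.* Let $p_n^*=\sup_x\mathbb EP_n(x)$, $m=\lfloor n/2\rfloor$ and $k=n-m$. Take any $s\ge p_m^*/k$. For a vector $u$, put
$$g(x)=\langle(\Sigma+s)^{-1}u,\varphi(x)\rangle,\qquad U=\frac1k\sum_{i=m+1}^ng(X_i)\varphi(X_i).$$
Then $u-\mathbb EU=s(\Sigma+s)^{-1}u$. Since $\Pi_nU=U$, we have $\|(I-\Pi_n)u\|\le\|(I-\Pi_m)(u-U)\|$. As $U$ is independent of $\Pi_m$,
$$\mathbb E\|(I-\Pi_n)u\|^2\le\|s(\Sigma+s)^{-1}u\|^2+\frac1k\int g^2\,\mathbb EP_m\,d\mu\le s\langle u,(\Sigma+s)^{-1}u\rangle.\tag{7}$$
The last step uses $\int g^2d\mu=\|\Sigma^{1/2}(\Sigma+s)^{-1}u\|^2$.

Take $u=\varphi(x)$ and $s=p_m^*/k$, which tends to $0$ because $K$ is bounded. Assumption 2 gives $p_n^*\le(1+o(1))D(s)$. Put $r_n=p_n^*/t_n$. For large $n$ we have $s\le3r_m\kappa_n$. Integrating $d\log D=\epsilon\,d\log s$ gives
$$r_n\le(1+o(1))\max\{1,3r_m\}^{\omega_n},\qquad\omega_n=\sup_{r\le\max\{s,\kappa_n\}}\epsilon(r)\to0.$$
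In particular $r_n\le2\max\{1,3r_m\}^{1/2}$ for large $n$, so $r_n$ is bounded by induction. The same display then gives $\limsup r_n\le1$. This is the first claim.

Consequently (7) holds with $s=3\kappa_n$ for large $n$. Use this value from now on, and split $\varphi(x)=u_1+u_2$ with $u_1=s(\Sigma+s)^{-1}\varphi(x)$. Then $\|u_1\|^2\le D(s,x)=(1+o(1))t$. By (7) and concavity of $D(\cdot,x)$,
$$\mathbb E\|(I-\Pi_n)u_2\|^2\le s\sum_jl_j(s)^3e_j(x)^2\le s\,\partial_sD(s,x)\le2\big(D(s,x)-D(s/2,x)\big)=o(t),$$
uniformly in $x$. Since $\sqrt{P_n(x)}\le\|u_1\|+\|(I-\Pi_n)u_2\|$, Markov's inequality gives the second claim.

Finally, apply (7) to $u=\int h\varphi\,d\mu$ for $h\in L^2(\mu)$. This gives $0\preceq\mathbb EC_n\preceq\sum_jsl_j(s)\,e_j\otimes e_j$. Hence $\|\mathbb EC_n\|_{\rm HS}^2\le D_2(3\kappa_n)\le9t^2\theta/n$. ∎

**Lemma C.3 (Disjoint copies).** *For each fixed $\eta\in(0,1)$,*
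$$n\mathbb EC^2=O(t^2\theta),\qquad n\mathbb E[C^2P'^2]=O(t^4\theta),\qquad n\mathbb E[C^2;P>t/\eta]=o(t^2\theta).$$

*Proof.* Take three disjoint blocks of size $m=\lfloor(n-1)/3\rfloor$ from $X_1,\dots,X_{n-1}$. Let $C^{(i)}$ and $P^{(i)}$ be the unexplained covariance and variance given block $i$ alone. Let $h\ge0$ be a bounded random function determined by block 3.

We have $0\preceq C_{n-1}\preceq C^{(i)}$, and conjugating by $\sqrt h$ preserves this order. The trace of a product of two positive semidefinite operators is monotone in each factor. So
$$\iint C_{n-1}^2\,h(x)h(x')\,d\mu\,d\mu\le\iint C^{(1)}C^{(2)}\,h(x)h(x')\,d\mu\,d\mu.$$
Independence of the blocks and Lemmas C.1(a) and C.2 give
$$\mathbb E\big[C^2h(X_0)h(X_n)\big]\le\|\mathbb EC_m\|_{\rm HS}^2\,\sup_x\mathbb Eh(x)^2=O(t^2\theta/n)\sup_x\mathbb Eh(x)^2.$$
The first claim is the case $h=1$.

For the second, take $h=\max\{1,P^{(3)}/t\}^2$, so that $h(X_0)h(X_n)\ge P'^2/t^2$. Choose five disjoint sub-blocks of block 3, each of size $\lfloor m/5\rfloor$. Then $P^{(3)}(x)$ is at most the minimum of five independent variables, each with mean at most $2t$ for large $n$. Hence $\Pr(P^{(3)}(x)>Lt)\le(2/L)^5$, and $\sup_x\mathbb Eh(x)^2=O(1)$.

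For the third, take $h=\delta+\mathbf 1\{P^{(3)}>t/\eta\}$ with $\delta>0$ fixed. Then $h(X_0)h(X_n)\ge\delta\,\mathbf 1\{P>t/\eta\}$, and $\sup_x\mathbb Eh(x)^2\le2\delta^2+o(1)$ by Lemma C.2. Let $n\to\infty$ and then $\delta\to0$. ∎

### C.3 Small eigenvalues of the Gram matrix

Let $G$ now be the Gram matrix of $X_0,\dots,X_n$, and let $A=G^{-1}$.

**Lemma C.4.** *For each fixed $\eta\in(0,1)$, we have $\mathbb E\big[(A^4)_{nn};\,A_{nn}>1/(\eta t)\big]=o(\theta/t^4)$.*

*Proof.* Put $\zeta=\eta^{1/6}$. For $s\le\kappa_n$, the matrix $G$ dominates the Gram matrix of the kernel $\sum_jsl_j(s)e_j(x)e_j(x')$. For large $n$, the diagonal entries of the latter are at least $\zeta D(s)$, by Assumption 2. Its off-diagonal part $F$ satisfies $\mathbb E\|F\|_{\rm HS}^2=n(n+1)D_2(s)$. Since $G\succeq\zeta D(s)I+F$, the min–max principle gives
$$\mathbb E\,\#\{\text{eigenvalues of }G\text{ below }\zeta^2D(s)\}\le\frac{n(n+1)D_2(s)}{\zeta^2(1-\zeta)^2D(s)^2}.$$

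Define $s_k$ by $D(s_k)=\zeta^kt$. By Lemma C.1(b), $D_2(s_k)\le\omega_n^kD_2(\kappa_n)$ for all $k\ge1$, for some sequence $\omega_n\to0$. Use $s=s_k$ to count the eigenvalues $g_i$ of $G$ in $[\zeta^{k+3}t,\zeta^{k+2}t)$. Summing over $k\ge1$,
$$\mathbb E\sum_{i:\,g_i<\sqrt\eta\,t}(t/g_i)^4\le O(n\theta)\sum_{k\ge1}(\omega_n\zeta^{-6})^k=o(n\theta).$$

If $A_{nn}>1/(\eta t)$, then $(A^4)_{nn}\ge A_{nn}^4>(\eta t)^{-4}$. The eigenvalues $g_i\ge\sqrt\eta\,t$ contribute at most $\eta^{-2}t^{-4}$ to $(A^4)_{nn}$, which is at most a fraction $\eta^2$ of it. By exchangeability, the contribution of the remaining eigenvalues has mean $(n+1)^{-1}o(n\theta/t^4)$. ∎

**Lemma C.5 (The denominator concentrates).** $n\,\mathbb E\big[C^2(1/P-1/t)^2\big]=o(\theta)$.

*Proof.* Fix $\eta\in(0,1)$. By Lemma C.3, the event $\eta t\le P\le t/\eta$ contributes at most $(1/\eta-1)^2O(\theta)$, with an implied constant independent of $\eta$. The event $P>t/\eta$ contributes $o(\theta)$.

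It remains to bound $n\mathbb E[C^2/P^2;P<\eta t]$. By the Schur complement formula, the block of $A$ with indices $\{0,n\}$ is the inverse of $\begin{pmatrix}P'&C\\C&P\end{pmatrix}$. Thus $A_{nn}\ge1/P$ and $|A_{0n}|\ge|C|/(PP')$, so
$$C^2/P^2\le\big(P'|C|\big)\big(|A_{0n}|A_{nn}\big).$$
Let $E=\{A_{nn}>1/(\eta t)\}$, which contains $\{P<\eta t\}$. Exchangeability of $X_0,\dots,X_{n-1}$ and Jensen's inequality give
$$n\mathbb E[A_{0n}^2A_{nn}^2;E]\le\mathbb E[(A^2)_{nn}A_{nn}^2;E]\le\mathbb E[(A^4)_{nn};E].$$
By Cauchy–Schwarz and Lemmas C.3 and C.4,
$$n\mathbb E[C^2/P^2;P<\eta t]\le O(t^4\theta)^{1/2}\,o(\theta/t^4)^{1/2}=o(\theta).$$
Let $n\to\infty$ and then $\eta\to1$. ∎

### C.4 The leading constant

Let $p_n=\mathbb EP_n(X_0)$ and $M_n=\mathbb E\|C_n\|_{\rm HS}^2$. The sequence $M_n$ is non-increasing, and $M_{n-1}=\mathbb EC^2=O(t^2\theta/n)$. Lemmas 1 and C.5, with Cauchy–Schwarz, give
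$$W_n=\frac{nM_{n-1}}{t^2}+o(\theta),\qquad p_{n-1}-p_n=\mathbb E\frac{C^2}{P}=\frac{M_{n-1}}t+o(t\theta/n).\tag{8}$$
We first determine $p_n$ to within $o(t\theta)$, and then recover $M_{n-1}$ from its differences.

**The value of $p_n$.** Put
$$c_{n,j}=\mathbb E\langle e_j,C_ne_j\rangle=\lambda_j\big(1-\mathbb E\langle\psi_j,\Pi_n\psi_j\rangle\big),$$
so that $p_n=\sum_jc_{n,j}$. We have $\langle\psi_j,\Pi_n\psi_j\rangle=\langle e_j,J_ne_j\rangle$. Lemma 1 and exchangeability therefore give
$$\mathbb E\langle\psi_j,\Pi_n\psi_j\rangle=n\,\mathbb E\big[e_j(X_0)e_j(X_n)C/P\big]=\frac{c_{n-1,j}}{\kappa_n}+\rho_j,\tag{9}$$
where $\rho_j=n\mathbb E[e_j(X_0)e_j(X_n)C(1/P-1/t)]$. The variables $e_j(X_0)e_j(X_n)$ are orthonormal. So Bessel's inequality and Lemma C.5 give $\sum_j\rho_j^2=o(n\theta)$.

Let $d_j=c_{n-1,j}-c_{n,j}\ge0$. Solving (9) for $c_{n,j}$ yields
$$c_{n,j}=l_j(\kappa_n)\,(\kappa_n-d_j-\kappa_n\rho_j).$$
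Sum over $j$, using $\sum_jl_j(\kappa_n)=n$ and $\sum_jl_j(\kappa_n)^2=n\theta$. With (8), this gives
$$|p_n-t_n|\le(p_{n-1}-p_n)+\kappa_n\sqrt{n\theta}\cdot o(\sqrt{n\theta})=o(t\theta).\tag{10}$$

**The differences.** Fix $a>1$. Lemma C.1(a) makes the error terms in (8) and (10) uniform over indices comparable to $n$.

For $m=\lceil an\rceil$, sum (8) over the indices $n+1,\dots,m$. Monotonicity of $M$, estimate (10) and concavity of $D$ give
$$(a-1)\frac{nM_{n-1}}t+o(t\theta)\ge t_n-t_m\ge(\kappa_n-\kappa_m)D'(\kappa_n)=\Big(1-\frac1a+o(1)\Big)t\theta.$$
For $m=\lfloor n/a\rfloor$, summing over $m+1,\dots,n$ gives in the same way
$$\Big(1-\frac1a\Big)\frac{nM_{n-1}}t-o(t\theta)\le t_m-t_n\le(\kappa_m-\kappa_n)D'(\kappa_n)=(a-1+o(1))\,t\theta.$$
All limit points of $nM_{n-1}/(t^2\theta)$ therefore lie in $[1/a,a]$. Letting $a\to1$ and using (8) proves $W_n=(1+o(1))\theta_n$.

**The bias.** If $f^*=\langle u,\varphi\rangle$, then
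$$\|f^*-J_nf^*\|_{L^2(\mu)}^2=\|\Sigma^{1/2}(I-\Pi_n)u\|^2\le\|u\|^2\|C_n\|_{\rm op}.$$
Its mean is at most $\|u\|^2\sqrt{M_n}=O(t\sqrt{\theta/n})$. This is $o(\theta)$, because $t$ is bounded and $n\theta=D'(\kappa_n)\to\infty$. ∎

## D Proofs for Section 5

**Proof of Theorem 5.** Choose $B\ge1$ with $B^{-1}\le d\mu/d\nu\le B$. Each eigenspace under $\nu$ is finite-dimensional, consists of continuous functions, and is preserved by the group. So $q_\lambda$ is invariant, and hence identically $1$. Thus Assumption 1 holds, and $D_\nu(s,x)=D_\nu(s)$ for all $x$.

We also have $B^{-1}\Sigma_\nu\preceq\Sigma_\mu\preceq B\Sigma_\nu$. The two spectra therefore agree up to a factor $B$, so (SV) is the same condition for both. Since inversion reverses the operator order,
$$D_\nu(s/B)\le D_\mu(s,x)\le D_\nu(Bs).$$
Under (a), the ratio of the outer terms tends to $1$, so Assumption 2 holds for $\mu$. Theorem 4 then shows that $W_n$ and the bias vanish. This gives (b) and (c).

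Statement (c) implies (d). It also implies (e), because excess classification risk is at most $\mathbb E|\hat f_n(X_0)-f^*(X_0)|$.

Now suppose (a) fails. By Lemma 2 and Theorem 3, $v_n\not\to0$, so (b) fails. Moreover, there is $a>0$ such that $\Pr(\|w_n(X_0)\|\ge a)\ge a$ for infinitely many $n$.

With Gaussian noise, $\hat f_n(X_0)$ is Gaussian given the inputs, with standard deviation $\sigma\|w_n(X_0)\|$. For these $n$ it differs from $f^*(X_0)$ by at least $\sigma a$ with probability at least $a\Pr(|Z|\ge1)$. So (d) fails.

For (e), consider labels in $\{-1,1\}$ with $|f^*|\le\frac12$. Given the inputs, $R=\sum_iw_{n,i}(X_0)\xi_i$ is centred. Its variance is at least $\frac34\|w_n(X_0)\|^2$, and its fourth moment is at most $19\|w_n(X_0)\|^4$. Hölder's inequality bounds $\mathbb ER_+=\mathbb ER_-$ below by an absolute multiple of $\|w_n(X_0)\|$. By the Paley–Zygmund inequality, each of the events $\pm R\ge c\|w_n(X_0)\|$ has conditional probability at least $c$, for an absolute $c>0$.

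Choose $u$ such that $f^*=\langle u,\varphi\rangle$ is nonzero almost everywhere. By Fubini's theorem, almost every draw of a Gaussian vector with injective covariance has this property. Rescale so that $\|u\|\sup_x\|\varphi(x)\|<\min\{\frac12,ca\}$. Then $|f^*|\le\frac12$ and $|J_nf^*|<ca$. For infinitely many $n$, the prediction $\hat f_n(X_0)=J_nf^*(X_0)+R$ has the wrong sign with probability at least $ca$. The excess classification risk is the mean of $|f^*(X_0)|$ over this event. It stays bounded away from zero because $f^*\ne0$ almost everywhere. ∎

**Proof of Corollary 6.** Under (SV), $\log(T(k-1)/T(k))\le\lambda_k/T(k)=o(1/k)$. Hence $T(k)=k^{-o(1)}$.

Suppose $K$ is $\tau$-Hölder in dimension $d$. Take a net $z_1,\dots,z_k$ of mesh $O(k^{-1/d})$. Among subspaces of dimension at most $k$, the least mean squared distance from $\varphi(X_0)$ is $T(k)$. So
$$T(k)\le\mathbb E\min_i\|\varphi(X_0)-\varphi(z_i)\|^2=O(k^{-\tau/d}),$$
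which rules out (SV). ∎

**Calculations for Example 2.** Let $k=\#\{j:\lambda_j\ge s\}$ and let $s\to0$.

For kernel A, $\lambda_{\lceil uk\rceil}/s\to1/u$ for each $u>0$, and $\lambda_j/s=O(k/j)$ for $j>k$. Dominated convergence gives $D'(s)\sim k\int_0^\infty(1+u)^{-2}du=k$. Also $|D(s)-T(k)|\le ks+2sD'(s)=o(T(k))$. Hence
$$\epsilon(s)\sim\frac{ks}{T(k)}\sim\frac{\beta-1}{\log k}.$$
At $s=\kappa_n$ we have $n=D'(s)/\epsilon(s)$, so $\log n\sim\log k$ and $\theta_n\sim(\beta-1)/\log n$.

For kernel C, $T(k)=O(ks)$, so (2) gives $\inf_n\theta_n>0$.

For kernel B, at $k=2m_i+1$ we have $k\lambda_k\ge2^{-i}$ and $T(k)=O(2^{-i})$, so (SV) fails.
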